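\documentclass[10pt,conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\overline{\mathrm{gen}}(P_{W|S},\mu)}
\newcommand{\IJS}{I_{\mathit{JS}}}

\begin{document}

\title{A Pointwise Proof of the Auxiliary Distribution and Jensen-Shannon Bounds on the Generalization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aminian, Toni and Rodrigues bounded the expected generalization error of a learning algorithm by two divergences from an auxiliary distribution, using the variational formula for relative entropy. We prove their theorem, at full strength and under fewer assumptions, by adding two instances of $e^x\geq 1+x$ and integrating once. We show that the scalar inequality involved is itself a limiting case of the theorem. We also show that their Jensen-Shannon information bound follows directly from the Cauchy-Schwarz inequality, with a variance bound in place of subgaussianity.
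\end{abstract}

\begin{IEEEkeywords}
Generalization Error, Auxiliary Distributions, Young's Inequality, Jensen-Shannon Information
\end{IEEEkeywords}

\section{Introduction}

A learning algorithm sees only a training set, yet it is judged on fresh data. The expected difference between its risks on the two is its generalization error, and one way to control this error is to measure how strongly the output depends on the training samples.

Russo and Zou~\cite{russo} and Xu and Raginsky~\cite{xu} did so with mutual information, and Bu \textit{et al.}~\cite{bu} refined their bounds by treating the samples one at a time. Aminian \textit{et al.}~\cite{atr} then allowed the tail condition on the loss to be imposed under any auxiliary distribution. Their main theorem contains the bound of~\cite{bu}, a lautum information bound, and a Jensen-Shannon information bound.

The proof in~\cite{atr} quotes the Donsker-Varadhan variational formula, derives four one-sided comparisons of expectations from it, and combines them in pairs. The extended version~\cite{amtr} and later work on excess risk~\cite{omanwar} rely on the same formula. Other routes are known for mutual information bounds. Hellstr\"om and Durisi~\cite{hd} change measure in an exponential moment and apply Jensen's inequality. Chu and Raginsky~\cite{chu}, whose method is the closest to ours, use a relaxed Young inequality, at the price of larger constants and an additive term. Liu \textit{et al.}~\cite{liu} use a change of measure inequality for the $E_\gamma$-divergence, at the price of a constant factor.

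This note makes the following contributions:
\begin{enumerate}
\item We prove Theorems 1 and 2 of~\cite{atr} from one pointwise inequality. The proof uses no variational formula, Jensen's inequality, tilted measure or Legendre duality, and the convexity and derivative assumptions of~\cite{atr} are dropped.

\item We recover the underlying scalar inequality from the theorem applied to binary learning problems. Thus our only tool is no stronger than the result being proved.

\item We derive the Jensen-Shannon bound independently of the general theorem, using second moments only.
\end{enumerate}

The ingredients are not new. The scalar inequality is Young's inequality for the exponential function, and integrating it is a textbook way to obtain one half of the variational formula for entropy (see~\cite[Ch.~5]{ledoux}, and~\cite[Ch.~4]{blm} for the resulting transportation lemma). For the general theorem, whose original proof was already short, our gain is therefore a modest one: fewer steps, tools and assumptions, but no new mechanism. For the Jensen-Shannon bound the mechanism does differ from that of~\cite{atr,amtr}. It combines an inequality of Tops{\o}e~\cite{topsoe} with the Cauchy-Schwarz inequality, much as Ozawa~\cite[Sec.~3]{ozawa} did in group theory, and its sharp form for a pair of distributions is due to Nishiyama~\cite[Thm.~2]{nishiyama}. What we add there is the application to the bound of~\cite{atr}, a short series proof, and a learning problem that attains equality.

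Throughout, capital letters stand for random variables, $P_X$ is the law of $X$, and $\E_P$ is expectation under $P$. Logarithms are natural and $0\log 0=0$.

\section{Problem Formulation}

A training set $S=(Z_1,\dots,Z_n)$ consists of i.i.d.\ samples from a distribution $\mu$ on $\mathcal{Z}$. A learning algorithm is a Markov kernel $P_{W|S}$ that produces a hypothesis $W\in\mathcal{W}$. Given a measurable loss $\ell:\mathcal{W}\times\mathcal{Z}\to[0,\infty)$, the expected generalization error is
\begin{equation*}
\gen\triangleq\E\Big[\int\ell(W,z)\,\mu(dz)-\frac1n\sum_{i=1}^n\ell(W,Z_i)\Big].
\end{equation*}
Write $Q=P_W\otimes\mu$ and $P_i=P_{W,Z_i}$. By linearity,
\begin{equation}\label{eq:split}
\gen=\frac1n\sum_{i=1}^n\Delta_i,\quad
\Delta_i\triangleq\E_Q[\ell]-\E_{P_i}[\ell],
\end{equation}
when these expectations are finite. A bound equal to $+\infty$ asserts nothing. Whenever one of our bounds is finite, its proof shows that the expectations are finite too.

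If $P$ has density $p$ with respect to $R$, the KL divergence is $KL(P\|R)\triangleq\E_R[p\log p]\in[0,\infty]$. If there is no density, it is $+\infty$. With $M_i=(P_i+Q)/2$, the Jensen-Shannon information is
\begin{equation}\label{eq:js}
\IJS(W;Z_i)\triangleq\tfrac12KL(Q\|M_i)+\tfrac12KL(P_i\|M_i).
\end{equation}

\section{Main Results}

Let $R_1,\dots,R_n$ be auxiliary distributions on $\mathcal{W}\times\mathcal{Z}$ under which $\ell$ has finite mean, and set
\begin{gather*}
A_i\triangleq KL(Q\|R_i),\qquad B_i\triangleq KL(P_i\|R_i),\\
\Lambda_i(\lambda)\triangleq\log\E_{R_i}\big[e^{\lambda(\ell-\E_{R_i}[\ell])}\big].
\end{gather*}

\begin{theorem}\label{thm:main}
Let $-\infty\leq b_-<0<b_+\leq\infty$, and let $\psi_\pm:(0,|b_\pm|)\to[0,\infty)$ be functions such that, for every $i$,
\begin{equation}\label{eq:cgf}
\Lambda_i(\pm\lambda)\leq\psi_\pm(\lambda),\qquad 0<\lambda<|b_\pm|.
\end{equation}
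Then
\begin{align}
\gen&\leq\frac1n\sum_{i=1}^n\big(\psi_+^{\star-1}(A_i)+\psi_-^{\star-1}(B_i)\big),\label{eq:upper}\\
-\gen&\leq\frac1n\sum_{i=1}^n\big(\psi_-^{\star-1}(A_i)+\psi_+^{\star-1}(B_i)\big),\label{eq:lower}
\end{align}
where
\begin{equation*}
\psi_\pm^{\star-1}(x)\triangleq\inf_{0<\lambda<|b_\pm|}\frac{x+\psi_\pm(\lambda)}{\lambda}.
\end{equation*}
\end{theorem}

This contains~\cite[Thm.~1]{atr}. That statement asks in addition that $b_+$ be finite and that $\psi_\pm$ be convex with $\psi_\pm(0)=\psi_\pm'(0)=0$, which forces $\psi_\pm\geq0$.\footnote{The infima in~\cite{atr} formally include $\lambda=0$. The quotient there can only be read as $+\infty$ or as a limit, and neither reading changes the infimum.} The next result is~\cite[Thm.~2]{atr}.

\begin{theorem}\label{thm:subg}
Suppose that $\ell$ is $\sigma$-subgaussian under each $R_i$, that is, $\Lambda_i(\lambda)\leq\sigma^2\lambda^2/2$ for all real $\lambda$. Then
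\begin{equation}
|\gen|\leq\frac{2\sigma}{n}\sum_{i=1}^n\sqrt{A_i+B_i}.
\end{equation}
\end{theorem}

\begin{example}
For $R_i=Q$ we have $A_i=0$ and $B_i=I(W;Z_i)$, which leads to the mutual information bound of~\cite{bu}. For $R_i=P_i$ we have $B_i=0$, while $A_i$ is the lautum information. These are the two examples in~\cite{atr}.
\end{example}

The midpoint $R_i=M_i$ gives~\cite[Cor.~1]{atr}.

\begin{corollary}\label{cor:js}
If $\ell$ is $\sigma$-subgaussian under each $M_i$, then
\begin{equation}\label{eq:jsbound}
|\gen|\leq\frac{2\sigma}{n}\sum_{i=1}^n\sqrt{2\IJS(W;Z_i)}.
\end{equation}
\end{corollary}

All three results will follow from Young's inequality
\begin{equation}\label{eq:young}
uv\leq u\log u+e^v-u,\qquad u\geq0,\ v\in\mathbb{R}.
\end{equation}
For $u>0$ this is $1+x\leq e^x$ at $x=v-\log u$, multiplied by $u$. For $u=0$ it reads $0\leq e^v$.

Two further results, neither of which is needed for the theorems, complete the picture. The first says that any proof of Theorem~\ref{thm:main} also establishes~\eqref{eq:young}.

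\begin{proposition}\label{prop:converse}
For each $u>0$ and $v\in\mathbb{R}$, inequality~\eqref{eq:young} follows by a limit from instances of~\eqref{eq:lower} that have $n=1$ and $\mathcal{W}=\mathcal{Z}=\{0,1\}$ and meet all the assumptions of~\cite[Thm.~1]{atr}.
\end{proposition}

The second says that the Jensen-Shannon bound, unlike the general theorem, has no need of exponential moments. For $|x|\leq1$, the power series of the logarithm gives
\begin{align}
\varphi(x)&\triangleq\tfrac12(1+x)\log(1+x)+\tfrac12(1-x)\log(1-x)\nonumber\\
&=\sum_{k\geq1}\frac{x^{2k}}{2k(2k-1)}\ \geq\ \frac{x^2}{2}.\label{eq:phi}
\end{align}
In particular, $\varphi$ increases on $[0,1]$ and has an inverse $\varphi^{-1}:[0,\log2]\to[0,1]$.

\begin{proposition}\label{prop:var}
Suppose that $\ell$ has variance at most $\sigma^2$ under each $M_i$, which is the case under the assumption of Corollary~\ref{cor:js}. Then~\eqref{eq:jsbound} holds, and moreover
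\begin{equation}\label{eq:sharp}
|\gen|\leq\frac{2\sigma}{n}\sum_{i=1}^n\varphi^{-1}\big(\IJS(W;Z_i)\big)\leq2\sigma.
\end{equation}
\end{proposition}

Term by term, \eqref{eq:sharp} is the inequality of~\cite[Thm.~2]{nishiyama}. It lowers the constant $2\sqrt{2\log2}\approx2.355$ of~\cite[Prop.~1]{atr} to $2$, and Section~\ref{sec:example} shows that $2$ is optimal.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that all $A_i$ and $B_i$ are finite, since otherwise both bounds are $+\infty$. Fix $i$, let $q$ and $p$ be the densities of $Q$ and $P_i$ with respect to $R_i$, and put $g=\ell-\E_{R_i}[\ell]$.

Let $0<s<b_+$ and $0<t<|b_-|$. Apply~\eqref{eq:young} to the pairs $(q,\,sg-\psi_+(s))$ and $(p,\,-tg-\psi_-(t))$, divide by $s$ and $t$ respectively, and add:
\begin{align}
(q-p)g\leq{}&\frac{q\log q+q\psi_+(s)+\big[e^{sg-\psi_+(s)}-q\big]}{s}\nonumber\\
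&+\frac{p\log p+p\psi_-(t)+\big[e^{-tg-\psi_-(t)}-p\big]}{t}.\label{eq:pointwise}
\end{align}
Integrate against $R_i$.\footnote{The function $qg$ lies between $-q\,\E_{R_i}[\ell]$ and the first fraction in~\eqref{eq:pointwise}, and both of these are integrable. The same holds with $p$ in place of $q$. Hence $\E_Q[\ell]$ and $\E_{P_i}[\ell]$ are finite.} By~\eqref{eq:cgf}, each square bracket has integral at most $1-1=0$, so
\begin{equation}\label{eq:key}
\Delta_i\leq\frac{A_i+\psi_+(s)}{s}+\frac{B_i+\psi_-(t)}{t}.
\end{equation}
Taking the infimum over $s$ and $t$ and using~\eqref{eq:split} gives~\eqref{eq:upper}. Exchanging $q$ and $p$ replaces $(\Delta_i,A_i,B_i)$ by $(-\Delta_i,B_i,A_i)$ and gives~\eqref{eq:lower}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:subg}}

Take $\psi_\pm(\lambda)=\sigma^2\lambda^2/2$ and $t=s$ in~\eqref{eq:key} and in its exchanged form. This gives $|\Delta_i|\leq(A_i+B_i)/s+\sigma^2s$ for all $s>0$, and the infimum of the right side is $2\sigma\sqrt{A_i+B_i}$.\hfill$\square$

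\subsection{Proof of Corollary~\ref{cor:js}}

For $R_i=M_i$, definition~\eqref{eq:js} says that $A_i+B_i=2\IJS(W;Z_i)$. Now apply Theorem~\ref{thm:subg}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:converse}}

For small $\varepsilon>0$, let $W$ and $Z_1$ be Bernoulli$(\varepsilon)$ variables with $\Pr(W=Z_1=1)=u\varepsilon^2$. Choose $\ell(w,z)=|v|+vwz$, $R_1=Q$, $b_\pm=\pm2$ and $\psi_\pm(\lambda)=\Lambda_1(\pm\lambda)$. These functions are convex and vanish at $0$ together with their derivatives. As $A_1=0$ and $\psi_-^{\star-1}(0)=0$, inequality~\eqref{eq:lower} implies
\begin{equation}\label{eq:binary}
v(u-1)\varepsilon^2\leq\psi_+^{\star-1}(B_1)\leq B_1+\Lambda_1(1).
\end{equation}
Here
\begin{align*}
\Lambda_1(1)&=\log\big(1+\varepsilon^2(e^v-1)\big)-v\varepsilon^2\\
&=\varepsilon^2(e^v-1-v)+O(\varepsilon^4).
\end{align*}
Next, $B_1=\E_Q[\eta(dP_1/dQ)]$, where $\eta(x)=x\log x-x+1$ is $O((x-1)^2)$ near $1$. The point $(1,1)$ contributes $\varepsilon^2\eta(u)$. Each of the other three points has $Q$-mass at least $\varepsilon/2$, and its $P_1$-mass differs from its $Q$-mass by $|u-1|\varepsilon^2$, so it contributes $O(\varepsilon^3)$. Dividing~\eqref{eq:binary} by $\varepsilon^2$ and letting $\varepsilon\to0$ yields
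\begin{equation*}
v(u-1)\leq\eta(u)+e^v-1-v,
\end{equation*}
which is~\eqref{eq:young}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:var}}

Fix $i$, take all expectations under $M_i$, and put $g=\ell-\E[\ell]$. The densities of $Q$ and $P_i$ with respect to $M_i$ add up to $2$, so they equal $1+h$ and $1-h$ for some $h$ with $|h|\leq1$. Being bounded, they make $\E_Q[\ell]$ and $\E_{P_i}[\ell]$ finite. With $\rho=\sqrt{\E[h^2]}$, the Cauchy-Schwarz inequality and~\eqref{eq:phi} give
\begin{gather*}
|\Delta_i|=2\,|\E[hg]|\leq2\sigma\rho,\\
\IJS(W;Z_i)=\E[\varphi(h)]\geq\rho^2/2.
\end{gather*}
Together with~\eqref{eq:split}, these two lines prove~\eqref{eq:jsbound}.

For~\eqref{eq:sharp}, keep the whole series in~\eqref{eq:phi}. Since $\E[h^{2k}]\geq\rho^{2k}$ by H\"older's inequality, we have $\E[\varphi(h)]\geq\varphi(\rho)$. Thus $\rho\leq\varphi^{-1}(\IJS(W;Z_i))\leq1$.

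Finally, a $\sigma$-subgaussian loss satisfies
\begin{equation*}
1+\tfrac12\lambda^2\E[g^2]\leq\E[\cosh(\lambda g)]\leq e^{\sigma^2\lambda^2/2},
\end{equation*}
and letting $\lambda\to0$ shows that $\E[g^2]\leq\sigma^2$.\hfill$\square$

\section{Numerical Example}\label{sec:example}

We compare the bounds on a problem where all of them can be computed exactly. Let $n=1$, fix $0<a<1$, and let $J$ be an arc of length $(1-a)/2$ on the circle $\mathbb{R}/\mathbb{Z}$. The sample $Z_1$ is uniform on the circle. The algorithm returns $W=Z_1+N$, where the independent noise $N$ has density $\frac{1+a}{1-a}$ on $J$ and $\frac{1-a}{1+a}$ elsewhere. The loss is
\begin{equation*}
\ell(w,z)=\begin{cases}0,&w-z\in J,\\ 1,&\text{otherwise.}\end{cases}
\end{equation*}

Then $W$ is uniform, $\E_Q[\ell]=(1+a)/2$ and $\E_{P_1}[\ell]=(1-a)/2$, so the generalization error is $a$. Under $R_1=M_1$ the loss is a fair bit. Hence $\Lambda_1(\lambda)=\log\cosh(\lambda/2)\leq\lambda^2/8$, and we may take $\sigma=1/2$. The function $h$ of the last proof equals $a$ where $\ell=1$ and $-a$ where $\ell=0$, so
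\begin{equation*}
A_1=B_1=\IJS(W;Z_1)=\varphi(a).
\end{equation*}

With $\psi_\pm=\Lambda_1$ and $s=t=\log\frac{1+a}{1-a}$, each fraction in~\eqref{eq:key} equals $a/2$, so~\eqref{eq:upper} holds with equality. The first inequality in~\eqref{eq:sharp} is also an equality for every $a$, and letting $a\to1$ shows that $2\sigma$ cannot be lowered. The bound~\eqref{eq:jsbound} equals $\sqrt{2\varphi(a)}$. Table~\ref{tab:values} lists some values.

\begin{table}[ht]
\caption{True generalization error and the three bounds}
\label{tab:values}
\centering
\begin{tabular}{cccc}
\hline
True error $a$ & $\IJS(W;Z_1)$ & Bounds \eqref{eq:upper}, \eqref{eq:sharp} & Bound \eqref{eq:jsbound}\\
\hline
$0.50$ & $0.131$ & $0.500$ & $0.511$\\
$0.75$ & $0.316$ & $0.750$ & $0.795$\\
$0.90$ & $0.495$ & $0.900$ & $0.995$\\
$\to1$ & $0.693$ & $1.000$ & $1.177$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

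The auxiliary distribution bound of~\cite{atr} is the integral of the pointwise inequality~\eqref{eq:pointwise}. Its only ingredient is the tangent line inequality for the exponential function, which the theorem in turn implies. When the auxiliary distribution is the midpoint of the joint and product distributions, the densities are bounded, and the Cauchy-Schwarz inequality yields the Jensen-Shannon bound for every loss of finite variance.

\end{document}
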